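# The Vapnik-Chervonenkis Dimension of Arbitrarily Connected Threshold Networks with Polylogarithmic Minimum Fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-output feed-forward threshold networks with $W$ weights, $L$ layers and an arbitrary pattern of connections, assuming only that every processing unit has fan-in at least a sufficiently large constant times $\log^4 2W$. If the fan-ins are $d_1\ge\dots\ge d_N$, we show that the Vapnik-Chervonenkis dimension is at least proportional to $\sum_i d_i\log(2\min\{i,d_i+W/L\})$, even with binary inputs. When $L\le W^{1-\epsilon}$ for a fixed $\epsilon>0$, this determines the order of the dimension for every such architecture. It is $\sum_i d_i\log 2i$ for both binary and real inputs, and so does not depend on which units are connected to which. For deeper networks with binary inputs, we show that some architecture with the given fan-ins and depth attains the lower bound to within a constant factor.

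## 1 INTRODUCTION

The designer of a neural network fixes a graph of connections and leaves the weights to be learned from data. One would like to read from the graph how much data will be required. In the pac model of learning [1], this amounts to finding the Vapnik-Chervonenkis dimension of the functions that the graph can compute [2].

**Definition 1** *A class $H$ of $\{0,1\}$-valued functions* **shatters** *a finite set if every $\{0,1\}$-valued function on that set is the restriction of a member of $H$. The* **VC-dimension** *$\mathrm{VCdim}(H)$ is the supremum of the sizes of shattered sets.*

For a network with $W$ weights and $N$ threshold units, Baum and Haussler [3] prove an upper bound of order $W\log N$ that holds for every graph. The published lower bounds concern particular graphs. Bartlett [4] obtains $\Omega(W)$ for all two-layer networks with real inputs, and for certain completely connected two- and three-layer networks. He asks for which classes of architectures the factor $\log N$ is needed, and suggests that his two-layer bound for binary inputs should extend to limited connectivity.

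Maass [5] constructs architectures of each depth at least three that need the logarithm with binary inputs, and Sakurai [6] shows that completely connected two-layer networks need it with real inputs. Csikós, Mustafa and Kupavskii [7] obtain it for unions of halfspaces in four or more real dimensions. For deep, completely connected networks whose widths satisfy mild conditions, Baldi and Vershynin [8] estimate the number of computable functions, and Vershynin [9] estimates the memory capacity up to logarithmic factors.

Here the graph is arbitrary, apart from a lower bound on its fan-ins. Let $d_1\ge\dots\ge d_N$ be the fan-ins of the processing units of an architecture $A$ with $L$ layers, and let $W=\sum_i d_i$. Write $T_{\mathbb B}(A)$ and $T_{\mathbb R}(A)$ for its function classes with binary and real inputs, and put

$$\Phi(A)=\sum_{i=1}^N d_i\log\big(2\min\{i,\ d_i+W/L\}\big),\qquad \Psi(A)=\sum_{i=1}^N d_i\log 2i .$$

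**Theorem 2** *There are absolute constants $C_0,c,C>0$ such that every architecture with*

$$d_N\ge C_0\log^4 2W \tag{1}$$

*satisfies*

$$c\,\Phi(A)\le \mathrm{VCdim}(T_{\mathbb B}(A))\le \mathrm{VCdim}(T_{\mathbb R}(A))\le C\,\Psi(A).$$

If $L\le W^{1-\epsilon}$, then $\min\{i,W/L\}\ge i^\epsilon$ for all $i\le N$, and the bounds meet.

**Corollary 3** *If (1) holds and $L\le W^{1-\epsilon}$, where $0<\epsilon\le1$, then both VC-dimensions lie between $c\epsilon\Psi(A)$ and $C\Psi(A)$.*

For example, if the fan-ins are also within a constant factor of each other, the VC-dimension has order $W\log 2N$, however the units are connected. The number of layers does have to appear in the lower bound.

**Theorem 4** *For every sequence of fan-ins satisfying (1), and every $L$ with $4\sqrt N\le L\le N$, some architecture with these fan-ins and $L$ layers has $\mathrm{VCdim}(T_{\mathbb B}(A))\le C\,\Phi(A)$.*

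Smaller values of $L$ are covered by Corollary 3 with $\epsilon=1/2$. So, under (1), $\Phi$ is the order of the least VC-dimension that a binary-input network of given fan-ins and depth can have.

As with the defining sets of [4], we balance a unit on its threshold and arrange for a small change in its weights to decide the output. In an arbitrary graph this raises two difficulties. A unit may be needed both to supply inputs to some units and to carry the decisions of others. Also, the logarithm requires many units to be balanced on the same example.

Section 2 resolves these difficulties. Sections 3 and 4 give two ways of storing information in the balanced units, and Section 5 combines them. Section 6 proves the upper bounds, and Section 7 discusses the hypotheses.

Several ingredients are borrowed. We use heavy paths in a tree [10], the coding of labels by a permutation from Maass's construction [5], and Baum's pairs of parallel hyperplanes [11]. The triangular use of inclusion-exclusion in Section 3 is in the spirit of Lindström's coin-weighing construction [12]. The upper bounds combine the counting argument of [3] with that of Chow [13].

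### 1.1 NOTATION

An **architecture** is a finite directed acyclic graph with a single sink, the **output unit**. Its sources are **input units**, and its other vertices are **processing units**. We write $I(u)$ for the set of units with a connection to $u$, and $d(u)=|I(u)|$. The processing units are numbered so that $d(u_i)=d_i$. The number of layers is the largest number of processing units on a path. Connections may skip layers.

A processing unit outputs $\mathcal H(\ell)$, where $\ell$ is an adjustable affine function of the values on $I(u)$, and $\mathcal H(\ell)$ is $1$ if $\ell\ge0$ and $0$ otherwise. We use the same symbol for a unit and its value. Thresholds are not counted in $W$; counting them would at most double it.

Logarithms have base 2, $[k]=\{1,\dots,k\}$, and $c,C$ denote positive absolute constants that may change between occurrences. We assume (1) throughout the proofs, and set

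$$\Lambda=\lceil\log(W+1)\rceil+1,\qquad K=10\Lambda,\qquad M=60\Lambda^2 .$$

By increasing $C_0$, we may take both $W$ and $d_N/\Lambda^4$ to exceed any required constant. Notice that $\Phi(A)\ge W$.

Given affine functions $\ell_1,\dots,\ell_k$ on a binary cube, let $\mathrm{lex}(\ell_1,\dots,\ell_k)=\sum_s\delta^s\ell_s$. Here $\delta>0$ is chosen so small that, at every point of the cube, the sum has absolute value at most $1$ and has the sign of the first nonzero $\ell_s$.

## 2 PORTS AND THE VC-DIMENSION

Order the units so that all connections point forward. The **parent** of a non-output unit is the *last* unit to which it has a connection. This defines a spanning tree rooted at the output. The **route** of a unit is its path to the root, including both ends.

At each vertex that has children, call one child with a largest subtree **heavy** and the others **light**. The edges from heavy children partition the units into paths, called **tracks**. The bottom of each track is a leaf.

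**Lemma 5** *A route meets at most $\Lambda$ tracks, and contains at most one member of any set $I(u)$. In particular, the members of $I(u)$ lie on different tracks.*

**Proof** There are at most $W+1$ units, and subtree size at least doubles from a light child to its parent. This gives the first statement. If $v\in I(u)$, the parent of $v$ is $u$ or a later unit, so the rest of the route of $v$ comes after every member of $I(u)$. □

We now assign roles to the tracks.

**Definition 6** *Let $Y$ be a set of processing units. A* **layout** *for $Y$ makes each track a* **control** *track with an index in $[M]$, a* **data** *track with a label in $[K]$, or a* **signal** *track. A child is* **strong** *if it is heavy or lies on a signal track. It is* **weak** *if it is light, lies on a data track, and lies on the route of a member of $Y$. We require the following of each processing unit $u$.*

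1. *The set $I(u)$ meets a control track of every index.*
2. *The tracks of the weak children of $u$ all have the same label.*

*The* **width** *$\omega(u,\kappa)$ is the number of members of $I(u)$ on data tracks with label $\kappa$. We call $(u,\kappa)$ a* **port** *if*

- *$u$ belongs to $Y$ and lies on a signal track;*
- *the route of $u$ meets no control track and no data track with label $\kappa$;*
- *no weak child of $u$ lies on a track with label $\kappa$; and*
- *$\omega(u,\kappa)\ge d(u)/(100K)$.*

Each example will switch on the data tracks of just one label. The remaining data tracks will be free to carry decisions.

**Lemma 7** *Let $\rho:Y\to[0,\Lambda]$, and suppose $F=\sum_{u\in Y}\rho(u)d(u)\ge W/4$. Then there is a layout for $Y$ with*

$$\sum_{\text{ports }(u,\kappa)}\rho(u)\,\omega(u,\kappa)\ge F/20 .$$

**Proof** Independently, make each track a control track with probability $1/(10\Lambda)$, with a uniform index. Otherwise make it a data or signal track with equal probability.

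Put two tracks in the same *family* if their tops are processing units with a common parent. Every other track forms a family by itself. Give the families independent uniform labels, to be used by their data tracks. Condition 2 then holds. By Lemma 5, Condition 1 fails with probability at most

$$NM\exp\big(-d_N/(10\Lambda M)\big)\le0.01 .$$

Call a connection from $v$ to $u\in Y$ *exceptional* if the track of $v$ meets the route of $u$, or if $v$ is a processing unit whose parent is $u$. There are at most $(\Lambda+1)N$ exceptional connections.

Consider any other connection from $v$ to $u\in Y$, and let $P$ be the track of $v$. At most one track in the family of $P$ meets the route of $u$. Also, $P$ is not in the family of the light processing children of $u$, because Lemma 5 would then force $v$ to be one of those children. Consider the following events.

- The track $P$ is a data track.
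- No control track meets the route of $u$.
- The track of $u$ is a signal track, and so is the track of $P$'s family that meets this route, if there is one.
- All other families meeting the route, and the family of the light processing children of $u$, have labels different from that of $P$.

They occur together with probability at least

$$0.45\cdot0.9\cdot\tfrac14\cdot\big(1-(\Lambda+1)/K\big)\ge0.08 .$$

When they do, $v$ is counted in $\omega(u,\kappa)$ for a pair satisfying the first three requirements of a port. This happens together with Condition 1 with probability at least $0.07$.

By averaging, there is a layout in which the sum of $\rho\omega$ over such pairs is at least $0.07(F-\Lambda(\Lambda+1)N)\ge0.06F$. Pairs that violate the fourth requirement contribute at most $0.01F$. □

Fix a layout. The **rank** of a port is the integer $r$ with $30\cdot2^r\le\omega(u,\kappa)<60\cdot2^r$, and its **class** is $(\kappa,r)$. Let $n_{\kappa,r}$ be the number of ports in this class. By (1), every port satisfies

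$$2^r\ge\Lambda^3,\qquad d(u)\le4^r,\qquad r\le\Lambda. \tag{2}$$

### 2.1 THE EXAMPLES

A **register** will be a single port in Section 3, and a pair of ports of the same class in Section 4. Different registers use different ports. A **team** is a set of $2^t-1$ registers of one class, for some $t\ge1$. Its registers receive distinct nonzero **keys** $\lambda\in\{0,1\}^t$.

Suppose that disjoint teams have been chosen. Number the teams of each label; there are at most $N$ of them. An **example** is a tuple $(\tau,b,z,j)$, where $\tau$ is a team of class $(\kappa,r)$ and size $2^t-1$, and

$$b\subseteq[r],\qquad z\in\{0,\dots,2^t-1\},\qquad j\in[t].$$

The label and class of the example are those of its team. We call $b$ a **cell**. The **control word** of the example consists of the following fields, padded to length $M$.

- An indicator vector for the class.
- One block for each label, which is zero unless that label is $\kappa$. The block for $\kappa$ holds the team number in binary, its bitwise complement, $z$ in binary, and an indicator vector for $j$. Each takes $\Lambda$ bits.
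- Indicator vectors for $b$ and $[r]\setminus b$.
- Two integers $0\le\theta_1,\theta_2<2^{3\Lambda}$ determined by the example. They are specified in Section 3, and are zero in Section 4.

Any function of the class is affine in the control word. In particular, this is true of the indicator $\chi_\kappa$ that the label is $\kappa$. The quantity $z_\kappa=\chi_\kappa z$ is also affine.

For each pair $(u,\kappa)$ we define an affine function $E_{u,\kappa}$ of the control word. If the pair is not a port used in a team, let $E_{u,\kappa}=\chi_\kappa$. Otherwise, use the block for $\kappa$ to compute the Hamming distance from its team's number, and add the indicators of those $j$ for which its key has $\lambda_j=0$. The complemented copy of the team number allows this to be done without a constant term.

Thus $E_{u,\kappa}$ vanishes on examples of other labels. On examples of label $\kappa$ it is nonnegative, and it vanishes exactly when the port is used in $\tau$ and $\lambda_j=1$.

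Give each data track a **colour** in $\{0,1,2\}$ and a set $S\subseteq[\Lambda]$. These will be chosen independently and uniformly, after the teams. Put

$$\alpha(S)=\sum_{s\in S}(2^{\Lambda+1}+2^s).$$

On an example of class $(\kappa,r)$, each track has a **base value**, which is also called the base value of its units. For a control track it is the indexed bit of the control word. For a signal track, or a data track whose label is not $\kappa$, it is zero. For a data track of label $\kappa$ it is

$$\mathbf 1\{S\cap[r]=b\}\quad\text{for colour }0,\qquad \mathbf 1\{\alpha(S\cap b)\ge\theta_\gamma\}\quad\text{for colour }\gamma\in\{1,2\}.$$

We present an example to the network by giving every input unit its base value.

### 2.2 THE WEIGHTS

A processing unit $u$ on a control track copies a member of $I(u)$ with the same control index. By induction these units take their base values. Hence every processing unit can use any affine function of the control word.

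A processing unit at the bottom of a data track of label $\kappa$ computes its base value as $\mathcal H(\mathrm{lex}(\chi_\kappa-1,\ell))$. For colour $0$ we take $\ell=\frac12-|b\setminus S|-|([r]\setminus b)\cap S|$. For the other colours we take $\ell=\alpha(S\cap b)-\theta_\gamma+\frac12$.

Let $\eta=1/(4W)$. Every remaining processing unit $u$ computes

$$\mathcal H\Big(\sum_{v\text{ strong child of }u}v+\eta\sum_{v\text{ weak child of }u}v+\eta^2h_u-\beta_u\Big). \tag{3}$$

Here $\beta_u$ depends only on the class of the example. The function $h_u$ is affine in the values on $I(u)$, and satisfies $0<|h_u|\le1$ on all binary arguments. Unless otherwise specified, $h_u=-1$.

Fix a class and a set $V$ of units that have ports in it. Attach to each $u\in V$ a formal extra child, its **probe**, with value $\mathbf 1\{h_u>0\}$. Let $\Gamma$ be the union of the routes of these probes. Every unit of $\Gamma$ uses (3), and has base value zero on examples of the class.

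**Lemma 8** *The values $\beta_u$ for this class can be chosen so that, whatever the functions $h_u$, every unit outside $\Gamma$ takes its base value, and every unit in $\Gamma$ applies a prescribed one of the following rules to its children in $\Gamma$.*

1. *OR.*
2. *AND, if there are exactly two such children.*
3. *Paired OR. Some children are arranged in disjoint pairs, each consisting of two strong or two weak children. Provided each pair contains a $1$, the output is $1$ exactly when some pair contains two $1$'s or some unpaired child is $1$.*

**Proof** The second and third terms of (3) together have magnitude less than $1/2$. Outside $\Gamma$, take $\beta_u=1/2$, so that $u$ computes the OR of its strong children. These children also lie outside $\Gamma$. By induction, the heavy child, if any, has the base value of $u$, and the other strong children are zero.

Now let $u\in\Gamma$. Its strong children outside $\Gamma$ are zero. If it has a probe or a weak child in $\Gamma$, then its weak children outside $\Gamma$ are zero as well, by Definition 6. Let $\sigma$ be the weighted sum of its strong and weak children in $\Gamma$.

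Suppose $u$ has no probe, and let $\eta'\in\{1,\eta\}$ be the smallest weight occurring in $\sigma$. Each rule has the form $\sigma>\sigma_0$, where $\sigma_0$ is a multiple of $\eta'$. For the three rules, $\sigma_0$ is respectively zero, the total weight less $\eta'$, and the sum of one weight from each pair. The remaining children and $h_u$ contribute less than $\eta'/2$ in magnitude, so $\beta_u=\sigma_0+\eta'/2$ works.

Suppose $u$ has a probe. Each rule then gives $1$ for $\sigma>\sigma_0$, the probe's value for $\sigma=\sigma_0$, and $0$ for $\sigma<\sigma_0$. Here $\sigma_0$ is as before, except that for AND it is the weight of the other child. Nonzero values of $|\sigma-\sigma_0|$ are at least $\eta$, so $\beta_u=\sigma_0$ works. □

Each register $R$ will **own** certain cells, and will store an integer $w(R,b)\in\{0,\dots,2^t-1\}$ for each cell it owns. We say that $R$ **hits** the example $(\tau,b,z,j)$ if $R\in\tau$, its key has $\lambda_j=1$, it owns $b$, and $w(R,b)=z$. In sums over teams, $r$ and $t$ denote the parameters of the team.

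**Lemma 9** *Suppose that, over the random colours and sets, each register owns at least half of its cells in expectation. Suppose also that, for every outcome and every choice of stored integers, there are weights for which the network outputs $1$ on exactly those examples that are hit. Then*

$$\mathrm{VCdim}(T_{\mathbb B}(A))\ge\frac1{100}\sum_\tau 2^r|\tau|\,t .$$

**Proof** The number of examples is $m=\sum_\tau2^r2^tt$, and we may assume $m>0$. Let $s(\tau,b)$ be the number of registers in $\tau$ that own $b$. Fix an outcome with

$$\sum_{\tau,b}t\,s(\tau,b)\ge\frac12\sum_\tau 2^r|\tau|t\ge m/4 .$$

For each $(\tau,b)$, let its $s=s(\tau,b)$ owners store distinct integers. There are at least $((2^t)!)^{s/2^t}\ge2^{ts/2}$ ways to do this. As $j$ varies, the outputs on $(\tau,b,z,j)$ spell the key of the register storing $z$, or the zero vector if there is none. Different choices therefore give different classifications, and there are at least $2^{m/8}$ classifications in all.

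Sauer's lemma [14] states that a class of VC-dimension $k$ gives at most $\sum_{i\le k}\binom mi$ classifications of $m$ points. For $k\le m/100$ this is less than $2^{m/8}$. So more than $m/100$ examples are shattered. Their input vectors do not depend on the stored integers, and are necessarily distinct. □

## 3 SINGLE UNITS

We first let each port act as a register.

**Proposition 10** *For every layout,*

$$\mathrm{VCdim}(T_{\mathbb B}(A))\ge c\sum_{\kappa,r}2^rn_{\kappa,r}\log\big(1+\min\{n_{\kappa,r},2^r\}\big).$$

A unit can test whether $z=w$ by evaluating $\frac12-(z-w)^2$. It needs the product $wz$ for each cell, although it has only a constant number of binary inputs per cell. The next lemma allows the cells to share these inputs.

**Lemma 11** *Let $b\subseteq[\Lambda]$ have size $s\ge2$, and let $a$ be an integer with $0\le a\le2^{s-2}/s$. For some integer $0\le\theta<2^{3\Lambda}$, the function $S\mapsto\mathbf 1\{\alpha(S\cap b)\ge\theta\}$ equals $a\,\mathbf 1\{b\subseteq S\}$ plus a linear combination of the functions $\mathbf 1\{b'\subseteq S\}$ with $b'\subsetneq b$.*

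**Proof** Every function of $S\cap b$ is a linear combination of the functions $\mathbf 1\{b'\subseteq S\}$, $b'\subseteq b$. By inclusion-exclusion, the coefficient for $b'=b$ is here

$$\sum_{S\subseteq b}(-1)^{s-|S|}\,\mathbf 1\{\alpha(S)\ge\theta\}.$$

It is zero at $\theta=\alpha(b)+1$. Since $\alpha$ is injective, it changes by at most one when $\theta$ decreases by one. At $\theta=(s-l)2^{\Lambda+1}$, with $0\le l<s$, it equals

$$\sum_{k=0}^l(-1)^k\binom sk=(-1)^l\binom{s-1}l .$$

These numbers sum to $2^{s-2}$ over even $l$, so one of them is at least $2^{s-2}/s$. The coefficient therefore passes through $a$. □

**Proof (of Proposition 10)** In a class with $n\ge1$ ports, put $t=\min\{\lfloor\log(n+1)\rfloor,\lfloor r/10\rfloor\}$ and form as many teams of size $2^t-1$ as possible. They use at least $n/2$ ports.

If $|b|\ge r/4$, then $z^2<2^{r/5}\le2^{|b|-2}/|b|$, since $r$ is large by (2). For such examples, choose $\theta_\gamma$ by Lemma 11 with $a=z^\gamma$. For other examples put $\theta_1=\theta_2=0$.

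Fix a port $(u,\kappa)$ of rank $r$, and order its cells so that every set comes after its proper subsets. For $\gamma\in\{1,2\}$, consider the members of $I(u)$ on data tracks of label $\kappa$ and colour $\gamma$. Let $e_{b,\gamma}$ be the vector, indexed by these units, with entries $\mathbf 1\{b\subseteq S\}$. The port owns $b$ if

- $|b|\ge r/4$;
- some $f_{\kappa,b}\in I(u)$ lies on a data track of label $\kappa$ and colour $0$ with $S\cap[r]=b$; and
- for $\gamma=1,2$, the vector $e_{b,\gamma}$ is not in the span of the earlier vectors $e_{b',\gamma}$.

The functions $\mathbf 1\{b\subseteq S\}$ span all functions on subsets of $[r]$. So the number of cells that fail the last condition for $\gamma$ equals the number of subsets that do not occur as $S\cap[r]$ among the units just considered.

By Lemma 5, a given combination of colour and subset is absent with probability at most $(1-2^{-r}/3)^{30\cdot2^r}\le e^{-10}$. The expected fraction of unowned cells is thus at most $3e^{-10}+e^{-r/8}<1/2$.

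For an owned cell $b$, choose a linear function $g_{\kappa,b,\gamma}$ of these units that equals $1$ at $e_{b,\gamma}$ and vanishes at all earlier $e_{b',\gamma}$. If the integer to be stored is $w$, put

$$q_{\kappa,b}=(\tfrac12-w^2)f_{\kappa,b}+2w\,g_{\kappa,b,1}-g_{\kappa,b,2}.$$

Suppose that $I(u)$ carries its base values. On an example of this class with cell $b$, Lemma 11 gives $q_{\kappa,b}=\frac12-(z-w)^2$. On an example of this class with an earlier cell, or on one with another label, $q_{\kappa,b}=0$.

Now set

$$h_u=\mathrm{lex}\Big(-\sum_{\kappa\in[K]} E_{u,\kappa},\ \ \sum_{\kappa,b}f_{\kappa,b}-1,\ \ (q_{\kappa,b})_{\kappa,b},\ \ -1\Big).$$

The pairs $(\kappa,b)$ range over the ports of $u$ and their owned cells, and for each port the $q_{\kappa,b}$ are listed in decreasing order of $b$. The first entry checks the team and key, and the second checks ownership. Thus, when $I(u)$ carries its base values, $h_u>0$ exactly when a port of $u$ hits the example.

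Apply Lemma 8 to all ports of each class, with OR at every unit of $\Gamma$. If there is no hit, induction along the ordering shows that every unit takes its base value, and the output is $0$. If there is a hit, some probe must be $1$: otherwise all units would take their base values, and the probe of the hitting port would be $1$ after all. So the output is $1$. Lemma 9 completes the proof. □

## 4 PAIRS OF UNITS

Proposition 10 stores only $O(\log d(u))$ bits per weight of $u$. To reach $\log N$ bits in a sparse network, we let one unit test $z\ge w$ and another test $z\le w$.

**Proposition 12** *For every layout,*

$$\mathrm{VCdim}(T_{\mathbb B}(A))\ge c\sum_{\kappa,r:\ n_{\kappa,r}\ge2}2^rn_{\kappa,r}\log\Big(1+\frac{n_{\kappa,r}}{L\,4^r}\Big).$$

The two answers must be combined without obstructing other pairs. Given an ordered pair of probes, call the vertex where their routes first meet its **apex**. The parts of the two routes strictly below the apex are its first and second **stems**. Given a collection of pairs, call a stem **bare** if the route of no other paired probe meets it.

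**Lemma 13** *Among $n\ge2$ probes of one class there are at least $n/20$ disjoint ordered pairs with the following properties. All stems are disjoint, no stem contains an apex, and every second stem is bare. Moreover, one of the following holds.*

(a) *Every first stem is bare, and the two stems of each pair end in two strong or two weak children of its apex.*

(b) *Each apex belongs to just one pair, and has exactly two children on the routes of paired probes.*

**Proof** In the union of all $n$ routes, call a vertex with at least two children a *fork*. Say that a probe *hangs* from the first fork on its route. The forks inherit a tree structure. In this tree of forks, let $k_0$ have no children and let $k_1$ have one child. Fewer than $k_0$ have two or more. We describe three ways to choose pairs.

First, at each fork, pair the hanging probes that arrive through strong children, and separately those that arrive through weak children. At most three probes are left at a fork, counting its own probe. This gives at least $(n-6k_0-3k_1)/2$ pairs satisfying (a).

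Second, take two hanging probes at each of the $k_0$ lowest forks. This gives $k_0$ pairs satisfying (b).

Third, the $k_1$ forks with one child form at most $2k_0$ maximal paths in the tree of forks, and each of these forks has a hanging probe. Match consecutive forks along each path. Take the first probe from the lower fork and the second from the upper fork, which is the apex. This gives at least $(k_1-2k_0)/2$ pairs satisfying (b).

In each case all other probes are discarded, and the stated properties of the stems hold by construction. If $p$ is the largest of the three numbers of pairs, then $k_0\le p$, $k_1\le4p$, and $n\le2p+6k_0+3k_1\le20p$. □

**Proof (of Proposition 12)** In each class with $n\ge2$ ports, use the pairs of Lemma 13 as registers. Apply Lemma 8 to the paired probes. At the apexes use paired OR in case (a) and AND in case (b). Use OR elsewhere in $\Gamma$.

*Teams.* Draw an arrow from one register to another of the same class if a unit $u$ of the former has a member of $I(u)$ on a stem of the latter. By (2) and the disjointness of stems, at most $2\cdot4^r$ arrows leave a register. Every subgraph therefore has average degree at most $4\cdot4^r$. Greedy colouring splits the registers into at most $5\cdot4^r$ parts with no internal arrow.

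Split each part further according to the number of apexes on the route of a register's apex. We obtain at most $5L4^r$ *pools*. Within a pool, no apex lies strictly above another.

From a pool of $p\ge1$ registers, form as many teams as possible with $t=\lfloor\log(p+1)\rfloor$. These teams have $\sum|\tau|t\ge\frac14p\log(1+p)$. The function $p\log(1+p)$ is convex, so the teams of the class satisfy

$$\sum_\tau|\tau|t\ge\frac n{80}\log\Big(1+\frac n{100L4^r}\Big)\ge cn\log\Big(1+\frac n{L4^r}\Big).$$

It remains to check the hypotheses of Lemma 9.

*Cells.* Call a member of $I(u)$ *forbidden for $u$* if it lies on a stem of any register that uses a port of $u$. There are at most $2K$ of these, by Lemma 5.

A register of class $(\kappa,r)$ owns $b$ if each of its two units $u$ has a non-forbidden $f_{\kappa,b}\in I(u)$ on a data track of label $\kappa$ and colour $0$ with $S\cap[r]=b$. Each unit has at least $29\cdot2^r$ candidates, and the pairs were chosen independently of the colours and sets. So a cell is unowned with probability at most $2e^{-29/3}<1/2$.

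*Tests.* Define the *rest value* of a vertex to be its base value outside $\Gamma$, to be $1$ on second stems, and to be $0$ elsewhere in $\Gamma$. For a unit $f$, put

$$\tilde f=f-\mathbf 1\{f\text{ is on a second stem for the class of the example}\}.$$

This is affine in $f$ and the control word. It equals the base value of $f$ whenever $f$ has its rest value.

Let $\xi_\kappa=-1$ if $(u,\kappa)$ is the first port of a register, and $\xi_\kappa=1$ if it is the second. Let $w_{\kappa,b}$ be the integer that this register is to store for $b$. Summing over these labels and the owned cells, set $h_u=\mathrm{lex}(\ell_1,\ell_2,\ell_3)$, where

$$\ell_1=\sum_\kappa\xi_\kappa E_{u,\kappa},\qquad \ell_2=\sum_\kappa\xi_\kappa\Big(\chi_\kappa-\sum_b\tilde f_{\kappa,b}\Big),$$

$$\ell_3=\frac12+\sum_\kappa\xi_\kappa\Big(\sum_bw_{\kappa,b}\tilde f_{\kappa,b}-z_\kappa\Big).$$

Fix an example $(\tau,b,z,j)$ and consider the registers of its class. Because of $\ell_1$, a register outside $\tau$ has probes $(0,1)$, whatever the values of the non-control units.

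For a register in $\tau$, suppose all the units $f_{\kappa,b}$ appearing in its two tests have their rest values. Its probes are then $(0,1)$ unless it owns $b$ and has $\lambda_j=1$. In that case they are

$$\big(\mathbf 1\{z\ge w\},\ \mathbf 1\{z\le w\}\big),$$

where $w$ is the stored integer. Call these the *intended* values. At least one of the two is $1$, and both are $1$ exactly when the register hits.

*The output.* Evaluate the units in order, with each probe just before its unit, and stop when an apex first outputs $1$. We claim that until then every probe has its intended value, every stem carries the value of its probe, and every vertex on no stem has its rest value.

We argue by induction. The units $f_{\kappa,b}$ read by a register of $\tau$ lie on no stem of $\tau$, by the choice of pools and the exclusion of forbidden units. They therefore have their rest values, and the probes are as intended.

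If a vertex of $\Gamma$ is not an apex, any child of it that lies on a stem lies on the same stem as the vertex itself. Its other children in $\Gamma$ are zero, so OR gives the claimed value. At an apex, all children in $\Gamma$ other than the ends of its own stems are zero. It therefore outputs $1$ exactly when one of its registers hits. This proves the claim.

If there is no hit, the evaluation runs to the end and the network outputs $0$. Otherwise it stops at an apex $a$ of a register in $\tau$, which outputs $1$. Later tests in $\tau$ may be disturbed, but we show that they cannot block this value.

No apex strictly above $a$ has a register in $\tau$, so the bare stems of such an apex carry their rest values. The route of $a$ meets no bare stem. In case (a), it enters each higher apex through an unpaired child. In case (b), it enters through the first stem, while the second stem carries $1$. All other units on the route compute OR. So the value $1$ reaches the output, and Lemma 9 applies. □

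## 5 ARBITRARY NETWORKS

**Proof (of the lower bound in Theorem 2)** Write $\Phi=\Phi(A)$, and put $\rho(u_i)=\log(2\min\{i,d_i+W/L\})\le\Lambda$. For a port whose class has rank $r$ and size $n$, put

$$\mu_1=\log(1+\min\{n,2^r\}),\qquad \mu_2=\mathbf 1\{n\ge2\}\log\Big(1+\frac n{L4^r}\Big).$$

Since $\omega<60\cdot2^r$, Propositions 10 and 12 show that every layout satisfies

$$\mathrm{VCdim}(T_{\mathbb B}(A))\ge c\sum_{\text{ports}}\omega\,(\mu_1+\mu_2). \tag{4}$$

We shall also use $i\le W/d_i$.

*Case 1: the terms with $i>\Lambda^8$ contribute at least $\Phi/2$.* Let $Y$ be the set of these units. Lemma 7 gives a layout with $\sum\rho\omega\ge\Phi/40$.

There are at most $10\Lambda^2$ classes. Those whose total width is less than $W/(1000\Lambda^3)$ contribute at most $W/100\le\Phi/100$ to this sum. Consider a port of $u_i$ in any other class. Every port of that class has width at most $2d_i$, so

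$$n\ge\frac W{\Lambda^4d_i}\ge\frac i{\Lambda^4}\ge\sqrt i .$$

If $n\le2^r$, then $\rho(u_i)\le\log(2n^2)\le3\mu_1$. If $n>2^r$, then $\mu_1\ge r$, and (2) gives

$$d_i+\frac WL\le d_i\Big(1+\frac{\Lambda^4n}L\Big)\le2^{6r}\Big(1+\frac n{L4^r}\Big).$$

In either event $\rho(u_i)\le7(\mu_1+\mu_2)$, and (4) proves the bound.

*Case 2: the terms with $i\le\Lambda^8$ contribute at least $\Phi/2$.* Here there are too few units to divide among $K$ labels, but their routes can all be kept clear. Let

$$Y=\{u_i:\ i\le\Lambda^8,\ d_i\ge\Lambda^{10}\}.$$

Its contribution is $F\ge\Phi/2-\Lambda^{19}\ge\Phi/4$.

Take the layout of Lemma 7. Turn every data track that meets a route from $Y$ into a signal track, and give all remaining data tracks the label $1$. The result is a layout without weak children, and at most $\Lambda^9$ tracks have changed their role.

A unit that had ports now has a single port, unless its new width is below $d(u)/(100K)$. Its total port width has therefore fallen by at most $\Lambda^9+d(u)/(100K)\le d(u)/100$. Hence $\sum\rho\omega\ge F/25\ge\Phi/100$.

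A port of rank $r$ has $\rho\le\log(2W/2^r)$. For $\delta>0$, the ranks with $n_{1,r}<\delta\sqrt{W/2^r}$ therefore contribute at most

$$60\,\delta W\sum_{r:\,2^r\le W}\sqrt{2^r/W}\,\log(2W/2^r)\le C\delta W .$$

Fix an absolute constant $\delta$ that makes this at most $W/200$. For all other ranks,

$$\rho\le\log(2n_{1,r}^2/\delta^2)\le C\mu_1,$$

because $n_{1,r}\le\Lambda^8\le2^{3r}$. Again (4) proves the bound. □

## 6 UPPER BOUNDS

A **chain** is a path of processing units in which every unit but the last has just one outgoing connection. A single unit is a chain.

**Lemma 14** *Suppose (1) holds and the processing units can be partitioned into $Q$ chains. Then*

$$\mathrm{VCdim}(T_{\mathbb B}(A))\le C\sum_i d_i\log(2\min\{i,Qd_i\}).$$

*The same bound holds for $T_{\mathbb R}(A)$ if every unit $u_i$ that reads an input unit has $i\le Qd_i$.*

**Proof** Denote the sum by $G$, so $G\ge W$. Suppose that $m\ge2W$ points are shattered. We describe the outputs of the chains on these points, taking the chains in the order of their last units. When a chain is reached, all values entering it from outside are already known.

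Work backwards along the chain, with all $m$ points initially undecided. A unit $u_i$ computes $\mathcal H(w\cdot x+as-\theta)$, where $x$ is known and $s$ is the value of the preceding unit. For the first unit, take $a=0$.

Let $P_i^1$ be the set of undecided points on which this expression is $1$ for both values of $s$. Define $P_i^0$ likewise, and declare the points of both sets decided. On the remaining undecided points, $u_i$ equals $s$ or $1-s$ according to the sign of $a$. These sets and signs determine the output of the chain. With $p_i=|P_i^0|+|P_i^1|$, we have $\sum_ip_i=Qm$.

There are at most $2^N(m+1)^{2N}$ choices for all the signs and set sizes. Fix them. Each set is cut from a known collection of points by a halfspace in at most $d_i$ dimensions. We count the possibilities in one of two ways.

If $i\le Qd_i$, we use the fact that these halfspaces have VC-dimension at most $d_i+1$. By Sauer's lemma, there are at most $(em/d_i)^{2d_i}$ choices for each set. Putting $y_i=m/(2i^2)$, we have

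$$em/d_i\le2ei^2(1+y_i/d_i).$$

If $i>Qd_i$, the vectors $x$ are binary, and we use Chow's argument. Let $P$ be cut out by $w\cdot x\ge\theta'$, and let $P'$ be a subset of the same collection with the same size and the same vector sum. Then $w\cdot x-\theta'$ has equal sums over $P\setminus P'$ and $P'\setminus P$. Its terms are nonnegative on the former and negative on the latter, which forces $P=P'$. So there are at most $(1+p_i)^{d_i}$ choices for each set. Putting $y_i=p_i/Q$, we have

$$1+p_i\le Qd_i(1+y_i/d_i).$$

Now $\sum_iy_i\le2m$, so concavity gives $\sum_id_i\log(1+y_i/d_i)\le W\log(1+2m/W)$. Also $N\log W\le W$, by (1). Taking the logarithm of the number of descriptions, we obtain

$$m\le CG+CW\log(1+2m/W).$$

Since $G\ge W$, it follows that $m\le CG$. □

Taking each unit as its own chain gives $Q=N$, and proves the upper bound in Theorem 2.

**Proof (of Theorem 4)** Make a chain of $L$ units, ending at the output. Divide the other units into at most $3N/L\le L/2$ chains of length at most $\lfloor L/2\rfloor$. Connect their ends to distinct units in the last half of the main chain. Complete each fan-in with connections from input units.

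This architecture has $L$ layers and $Q\le4N/L$ chains. Since $Qd_i\le4(d_i+W/L)^2$, Lemma 14 gives the result. □

A similar example exists for real inputs. Suppose all fan-ins equal $d\le N$. Replace the input units by one common layer of $d$ threshold units, each reading $d$ real inputs, and number the new units first. The second part of Lemma 14 applies, so this architecture, with $N+d$ units and $L+1$ layers, has $\mathrm{VCdim}(T_{\mathbb R}(A))\le C\,\Phi(A)$.

## 7 CONCLUSIONS

For threshold networks with fan-in at least $C_0\log^42W$ and at most $W^{1-\epsilon}$ layers, the list of fan-ins determines the VC-dimension to within a factor that depends only on $\epsilon$. The optimal pac sample size for small error $\nu$ and failure probability $\delta$ has order $(\mathrm{VCdim}+\log(1/\delta))/\nu$ (see [15]). So no rearrangement of the connections within this class, keeping the fan-ins, changes the order of the number of examples required. As observed in [4], lower bounds for threshold units also hold for sigmoid units on the same graph.

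At greater depths, Theorems 2 and 4 describe how much of the logarithm can be lost. With equal fan-ins satisfying (1) and binary inputs, the least possible VC-dimension has order

$$W\log\big(2\min\{N,W/L\}\big).$$

For instance, with fan-in about $\log^5W$, every architecture of depth at most $W^{0.99}$ has VC-dimension of order $W\log W$, while a single chain has VC-dimension of order $W\log\log W$.

Some assumption on the fan-in is necessary. Suppose that only $d$ units read the inputs, and that each reads $d$ inputs and nothing else. The network then gives at most $(m+1)^{d(d+1)}2^{2^d}$ classifications of $m$ points, so its VC-dimension is $O(2^d)$. Placing a tree of units of fan-in $d\approx\frac12\log W$ above these units gives a shallow network of VC-dimension $O(\sqrt W)$. The exponent $4$ in (1) therefore cannot be replaced by any number less than $1$.

We have not determined the best exponent in (1). Nor have we determined the VC-dimension of each individual architecture with $W^{1-o(1)}$ layers; Theorem 2 places it between constant multiples of $\Phi$ and $\Psi$.
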